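# On the Learning Time of the Perceptron Algorithm on Typical Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

The perceptron convergence theorem bounds the number of corrections by $(R/\delta)^2$, where $R$ is the largest length of a pattern and $\delta$ is the margin. We prove a converse for random patterns whose number $n$ is proportional to their dimension $d$, and use it to find the learning time on both sides of Cover's capacity $n=2d$. Take Gaussian patterns with $3d/2\le n=O(d)$, choose a linearly separable dichotomy uniformly, and present the patterns by independent uniform sampling. The number of corrections is then of order $d/(2-n/d)^2$ below the window $|n-2d|\le\sqrt d$, of order $d^2$ inside it, and of order $d(n-2d)^2$ above it. The same law holds for every order of presentation if the increments are slightly randomized. In that case the convergence bound is attained, up to a constant factor, by every separable dichotomy whose margin is small but not exponentially small. For unit increments and an arbitrary order, we prove a weaker power law.

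## 1. INTRODUCTION

The convergence theorem of Rosenblatt [14] and Novikoff [11] shows that a large margin makes the perceptron algorithm fast. It does not show that a small margin makes it slow. The algorithm stops at the first separating vector it meets, and it might meet one long before the bound runs out.

Siu, Dembo, and Kailath [18] combined the convergence theorem with estimates for random matrices. They showed that $O(n)$ corrections suffice for $n$ random patterns when the dimension is a fixed multiple of $n$ larger than one. They also raised two broader questions:

- When typical patterns are known to be linearly separable, how long does the perceptron take?
- When is it faster than linear programming?

In their range every dichotomy is separable, with a large margin. The questions become harder as $n$ approaches and passes $2d$, where separability is a real restriction [6]. Answering them there requires a lower bound on the actual length of a run.

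A particular answer has long been expected just below capacity. Opper [12] used the replica method to find a learning time proportional to $(2-n/d)^{-2}$ for the margin-maximizing rule of Krauth and Mézard [8]. This law has been used to locate capacities numerically [16]. Li and van Rossum [9] report about $2n/(2-n/d)^2$ corrections in simulations of Rosenblatt's own rule. The rigorous average-case and smoothed analyses [1, 3, 18] give upper bounds, while the lower bounds in [2, 10] concern constructed instances. We know of no earlier proof of the law for Rosenblatt's rule.

We first prove a converse to the convergence theorem that applies to individual dichotomies (Theorem 2). We then apply it to a uniformly chosen separable dichotomy of Gaussian patterns, with $3d/2\le n=O(d)$. Under random sampling or random increments, the number $K$ of corrections satisfies (Theorem 3)

$$
K\asymp\begin{cases} d/(2-n/d)^2, & n\le 2d-\sqrt d,\\ d^2, & |n-2d|\le\sqrt d,\\ d\,(n-2d)^2, & n\ge 2d+\sqrt d.\end{cases}
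$$

At every fixed ratio $n/d>2$, the perceptron therefore uses $\Omega(d^4)$ arithmetic operations and loses to linear programming. At fixed ratios just below 2, the first line also holds for $\pm1$ patterns (Theorem 4). For unit increments in a fixed cyclic order, the version in [18], we obtain only a smaller exponent (Theorem 5).

The proof of the converse reads the run backward. If the algorithm stops much earlier than the convergence bound, its final weight vector is almost orthogonal to the support vectors, on the scale of a single correction. There is essentially only one short list of corrections that leads from a given state to such a vector. A randomized run is exponentially unlikely to follow that list.

Below, "with high probability" means with probability tending to 1 as $d\to\infty$. Positive constants $c,C$ may change from line to line and depend only on parameters declared fixed. Unmarked norms are Euclidean or operator norms. A vector is *$m$-sparse* if it has at most $m$ nonzero entries.

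## 2. THE PERCEPTRON

Let $X$ be the $n\times d$ matrix whose rows are the patterns $x_1,\dots,x_n$, and let $R=\max_i\|x_i\|$. Given a dichotomy $\sigma\in\{\pm1\}^n$, let $Y$ have rows $y_i=\sigma_ix_i$. The dichotomy is *separable* if some $w$ has $w\cdot y_i>0$ for all $i$. Thus our hyperplanes pass through the origin. By the minimax theorem, the *margin* of a separable dichotomy is

$$
\delta=\max_{\|w\|=1}\min_i\, w\cdot y_i=\min_\lambda\|Y^{\mathrm T}\lambda\|,
$$

where $\lambda$ ranges over probability vectors. We call a minimizer an *optimal dual vector*.

The algorithm is as follows.

1. Start with $k=0$ and $w_0=0$.
2. Select an index $i$.
3. If $w_k\cdot y_i>0$, return to step 2.
4. Make a *correction*: put $w_{k+1}=w_k+\rho_ky_i$, increase $k$ by one, and return to step 2.

It stops when $w_k$ separates the patterns, and $K$ is the final value of $k$. Every index is assumed to recur infinitely often in the selection sequence. We consider two sources of randomness.

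**(S) Random sampling.** All increments $\rho_k$ equal 1, and the indices are independent and uniform. Each correction is then uniform among the currently misclassified patterns.

**(I) Random increments.** Each $\rho_k$ is drawn afresh in step 4, uniformly from $[1,1+\zeta]$, for a fixed $0<\zeta\le1$. The selection rule is arbitrary. It may be cyclic, or depend on the data and on the past.

**THEOREM 1** (Rosenblatt [14], Novikoff [11]). *For a separable dichotomy and increments in $[1,2]$, we have $\|w_k\|^2\le4kR^2$ and $K\le4R^2/\delta^2$. For unit increments the factors 4 can be omitted.*

*Remark 1.* No converse holds for all data. Let $y_i=v_i+\delta e$, where $e$ is a unit vector and the unit vectors $v_1,\dots,v_n\perp e$ form a regular simplex. For all small $\delta$, the algorithm with unit increments corrects each pattern once and stops.

Two partial converses are standard. If the rule is changed to correct whenever $w\cdot y_i\le R^2$, as in margin rules such as [8], its output certifies a margin, and $K\ge R^2/(3\delta^2)$ follows at once. For the unchanged rule on integer data, $w_K\cdot y_i\ge1$ gives $K\ge1/(R\delta)^2$; compare [10]. On $\pm1$ patterns this falls short of Theorem 1 by a factor $d^2$. On real data it gives nothing.

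## 3. A CONVERSE TO THE CONVERGENCE THEOREM

Fix $\alpha\ge2$ and make the following assumption.

**(A)** We have $d/\alpha\le n\le\alpha d$ and $X=A+G$. The matrix $A$ is deterministic, with $\|A\|\le\alpha\sqrt n$. The entries of $G$ are i.i.d. from a fixed law with mean zero, variance one, and finite fourth moment.

This includes Gaussian and $\pm1$ patterns. With high probability $R=O(\sqrt n)$, so Theorem 1 reads $K=O(n/\delta^2)$.

**THEOREM 2.** *Assume* (A), *and fix $\zeta$ and $L\ge1$. There is $c>0$ such that, with high probability, the patterns have the following properties for all separable dichotomies simultaneously.*

(a) *If $\delta\le c$, then under* (I), *with any selection rule,*
$$\Pr\{K\ge c\min(n/\delta^2,\,e^{cn})\}\ge1-e^{-cn}.$$

(b) *If a probability vector $\lambda$ satisfies $\|\lambda\|_4\le Ln^{-3/4}$ and $\varepsilon=\|Y^{\mathrm T}\lambda\|\le c$, then under* (S)
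$$\Pr\{K\ge c\min(n/\varepsilon^2,\,e^{cn})\}\ge1-e^{-cn}.$$

*These two probabilities are over the run of the algorithm.*

When an optimal dual vector is spread out enough for (b), we may take $\varepsilon=\delta$. Apart from a norm bound, the proof uses just one property of the patterns, a small-ball condition.

*Condition* $\mathrm{SB}(\eta,\tau)$. For every $\tau n$-sparse $a\in\mathbb R^n$, at most $\eta n$ entries of $XX^{\mathrm T}a$ have modulus less than $\tau\sqrt n\,\|a\|$.

Changing the signs of rows preserves this condition. It therefore passes from $X$ to every $Y$. We verify it by a net argument of the kind used for compressible vectors in [15].

**LEMMA 1.** *Under* (A) *there is $B\ge1$ such that $\|X\|\le B\sqrt n$ with high probability. For each fixed $\eta\in(0,1/2]$ there is $\tau\in(0,1)$ such that $\mathrm{SB}(\eta,\tau)$ holds with high probability.*

*Proof.* By [19], $\|G\|\le(2+o(1))\sqrt{\max(n,d)}$ with high probability. This gives $B$.

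Fix a unit vector $a$ with support $J$, and let $v=X^{\mathrm T}a$. The coordinates of $v$ are independent, with variance one and bounded central fourth moments. The Paley–Zygmund inequality gives $\Pr\{|v_l|\ge1/2\}\ge2p$ for a constant $p>0$. Except with probability $e^{-c_0n}$, at least $pd$ coordinates thus have modulus at least $1/2$. If also $\|v\|\le B\sqrt n$, then at least $pd/2$ of them have modulus in $[1/2,\,B\sqrt{2\alpha/p}\,]$.

Condition on a $v$ with this last property. The rows $x_i$, $i\notin J$, are independent of $v$. The Berry–Esseen theorem, applied to the selected coordinates with the others fixed, gives
$$\Pr\{|x_i\cdot v|\le t\sqrt n\}\le C(t+n^{-1/2}).$$
Choose $t=t(\eta)\le1$ so that the right side is at most $\eta/8$ for large $n$. By Hoeffding's inequality, more than $\eta n/4$ of these events occur with probability at most $e^{-\eta^2n/32}$.

Put $\nu=t\sqrt\eta/(4B^2)$. The $\tau n$-sparse unit vectors have a $\nu$-net of size at most $(3e/\tau\nu)^{\tau n}$. Choose $\tau\le\min(\eta,t)/2$ small enough for a union bound over this net.

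If $\|a-a'\|\le\nu$, then $\|XX^{\mathrm T}(a-a')\|\le B^2n\nu$. At most $\eta n/4$ entries of this difference exceed $t\sqrt n/2$ in modulus. Hence, for every $\tau n$-sparse unit $a$, all but $\tau n+\eta n/2\le\eta n$ entries of $XX^{\mathrm T}a$ have modulus at least $t\sqrt n/2$. ∎

Let $\tau_0$ correspond to $\eta=1/2$, and put $b=\tau_0/(2B)$. Since $\|YY^{\mathrm T}a\|\le B\sqrt n\,\|Y^{\mathrm T}a\|$, we obtain

$$\|Y^{\mathrm T}a\|\ge b\sqrt n\,\|a\|\qquad\text{for all $\tau_0n$-sparse }a.\tag{1}$$

The next lemma is deterministic. For a probability vector $\lambda$, define the seminorm $|w|_\lambda=\sum_i\lambda_i|w\cdot y_i|$.

**LEMMA 2.** *Suppose that $\|Y\|\le B\sqrt n$, $\|\lambda\|\le L/\sqrt n$, $\mathrm{SB}(1/4L^2,\tau)$ holds, and $\varepsilon=\|Y^{\mathrm T}\lambda\|\le\tau/(4B)$. Let $m\le\tau n/2$ and $\xi>0$, and put*
$$\omega=\frac{\xi\tau\sqrt{mn}}4,\qquad K_0=\frac{\xi^2\tau^2m}{64B^2\varepsilon^2}.$$
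*Call an $m$-sparse vector $a$ a* completion *of $w$ if $|w+Y^{\mathrm T}a|_\lambda\le\omega$. Then:*

(i) *$|Y^{\mathrm T}a|_\lambda\ge\tau\sqrt n\,\|a\|/2$ for every $\tau n$-sparse $a$.*

(ii) *Any two completions of the same $w$ are within distance $\xi\sqrt m$.*

(iii) *A terminating run with increments in $[1,2]$ corrects more than $\tau n$ distinct patterns. If $K\le K_0$, then $|w_K|_\lambda\le\omega$.*

*Proof.* By Cauchy–Schwarz, a set of at most $n/4L^2$ indices has $\lambda$-mass at most $1/2$. Together with SB, this gives (i).

Two completions satisfy $|Y^{\mathrm T}(a-a')|_\lambda\le2\omega$, and $a-a'$ is $\tau n$-sparse. So (ii) follows from (i).

All the numbers $w_K\cdot y_i$ are positive, and hence
$$|w_K|_\lambda=w_K\cdot Y^{\mathrm T}\lambda\le\varepsilon\|w_K\|.$$
If $w_K=Y^{\mathrm T}a$ with $a\ne0$ and $\tau n$-sparse, the right side is at most $\tau\sqrt n\|a\|/4$, contrary to (i). Finally, Theorem 1 bounds the right side by $2\varepsilon B\sqrt{nK}$, which is at most $\omega$ when $K\le K_0$. ∎

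*Proof of Theorem 2.* In each part we apply Lemma 2 with constant $\xi$ and with $m$ proportional to $n$. For each $w$, select measurably a completion $a^0(w)$, taking $a^0(w)=0$ if there is none. We shall show that $K\le K_0$ forces an event $E_t$ for some $t<K$, and that $\Pr(E_t)\le2^{-m}$ for every fixed $t$. A union bound over $t\le e^{cn}$ then proves the theorem.

(a) Let $\lambda$ be an optimal dual vector, so that $\varepsilon=\delta\le1$. The set $J=\{i:\lambda_i>1/(\tau_0n)\}$ has at most $\tau_0n$ elements, and $\|\lambda_{J^c}\|\le(\tau_0n)^{-1/2}$. By (1),
$$b\sqrt n\,\|\lambda_J\|\le\delta+B/\sqrt{\tau_0}.$$
Thus $\|\lambda\|\le L'/\sqrt n$ for a constant $L'\ge1$. Take $\tau$ from Lemma 1 with $\eta=1/4L'^2$. For $\delta$ small, Lemma 2 applies with $m=\lfloor\tau n/2\rfloor$ and $\xi=2^{-12}\zeta$.

Fix $t$, condition on the run up to $w_t$, and write $a^0=a^0(w_t)$. For each pattern, keep the running sum of the increments it receives after time $t$. Call a correction of pattern $j$ *critical* if this sum lies in $[a_j^0-3,\,a_j^0]$ just before the increment is drawn. Since increments are at least 1, each pattern has at most four critical corrections.

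Call a critical correction a *hit* if it brings the sum within $2\xi$ of $a_j^0$. Given the past, this has probability at most $4\xi/\zeta=2^{-10}$. Let $E_t$ be the event that there are at least $m/2$ hits among the first $4m$ critical corrections. Then
$$\Pr(E_t)\le2^{4m}2^{-5m}=2^{-m}.$$

Now suppose $K\le K_0$. By (iii), there is a $t$ after which exactly $m$ distinct patterns are corrected, and the vector $a$ of their final sums is a completion of $w_t$. By (ii), at least $m/2$ of these patterns satisfy $|a_j-a_j^0|\le2\xi$. The last correction of each such pattern is critical and is a hit. There are at most $4m$ critical corrections in all, so $E_t$ occurs.

(b) Hölder's inequality gives, for every set $V$ of indices,
$$\|\lambda_V\|\le L(|V|/n)^{1/4}n^{-1/2}.\tag{2}$$
In particular, $\|\lambda\|\le L/\sqrt n$. Take $\tau$ from Lemma 1 with $\eta=1/4L^2$. Put $\beta=(\tau/16LB^2)^4$ and $\xi=1/6$, and let $m$ be the largest multiple of 4 not exceeding $\beta n/64$.

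Fix $t$, and let $J$ be the support of $a^0(w_t)$. Now call a later correction a *hit* if its index is in $J$ and it is made from a state that misclassifies at least $\beta n$ patterns. Given the past, a hit has probability at most $m/(\beta n)\le1/64$. Let $E_t$ be the event that at least $m/4$ of the next $m/2$ corrections are hits. Then
$$\Pr(E_t)\le2^{m/2}64^{-m/4}=2^{-m}.$$

Suppose $K\le K_0$. By (iii), $K>m$. We claim that $w_{K-l}$ misclassifies at least $\beta n$ patterns whenever $m/2\le l\le m$.

Let the vector $a$ count the last $l$ corrections. It is a nonnegative integer vector, so $\|a\|^2\ge l\ge m/2$. Put $f=YY^{\mathrm T}a$ and $h=Yw_K>0$. The misclassified set is $V=\{i:f_i\ge h_i\}$. By (i) and the bound on $\varepsilon$,
$$\sum_i\lambda_i|f_i|\ge\frac{\tau\sqrt n\|a\|}2,\qquad\Big|\sum_i\lambda_if_i\Big|\le\varepsilon B\sqrt n\|a\|\le\frac{\tau\sqrt n\|a\|}4.$$
It follows that $\sum_i\lambda_i(f_i)_+\ge\tau\sqrt n\|a\|/8$. Also, by (iii), $\sum_i\lambda_ih_i\le\omega\le\tau\sqrt n\|a\|/16$. Hence
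$$\frac{\tau\sqrt n\|a\|}{16}\le\sum_i\lambda_i(f_i-h_i)_+\le\sum_{i\in V}\lambda_if_i\le\|\lambda_V\|\,B^2n\|a\|.$$
By (2), $|V|\ge\beta n$, as claimed.

Take $t=K-m$. The vector $a$ counting the last $m$ corrections is a completion of $w_t$. By (ii), the number of these corrections outside $J$ is
$$\sum_{j\notin J}a_j\le\sum_{j\notin J}a_j^2\le\xi^2m\le m/4.$$
Together with the claim, this shows that $E_t$ occurs. ∎

## 4. TYPICAL LINEARLY SEPARABLE PATTERNS

Let $3d/2\le n\le\alpha d$. A *typical separable instance* consists of $n$ independent standard Gaussian patterns in $\mathbb R^d$, with a dichotomy chosen uniformly from the separable ones. By Cover's theorem [6], the fraction of separable dichotomies is almost surely
$$P_n=2^{1-n}\sum_{i<d}\binom{n-1}i.$$
Since this fraction is not random, $y_1,\dots,y_n$ are distributed as independent standard Gaussian vectors conditioned on separability. Put
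$$D=2d-n,\qquad u=\sqrt{D^2+d}+D,\qquad F=\frac{d^3}{u^2}=d\left(\sqrt{D^2+d}-D\right)^2.$$
The three expressions in the Introduction give the order of $F$ in the three ranges.

**THEOREM 3.** *Run the algorithm under* (S) *or* (I) *on a typical separable instance with $3d/2\le n\le\alpha d$. For every fixed $\eta>0$ there is $C$ such that, for all large $d$,*
$$\Pr\{F/C\le K\le CF\}\ge1-\eta.$$

We need the order of the margin and the shape of the optimal dual vector. At fixed $n/d<2$, the limiting margin is Gardner's [7, 17]. To cross the capacity we use an exact formula, a Gaussian analogue of one that Bürgisser, Cucker, and Lotz [5] obtained for points on the sphere.

Let $g,g_1,g_2,\dots$ be independent standard normal variables, and let $\varphi_s$ be the standard normal density on $\mathbb R^s$. Write $Q(t)=\Pr\{g>t\}$, $M_j=E[g^j;\,g>0]$, and $T_s=|g_1|+\dots+|g_s|$.

**LEMMA 3.** *Let $y_1,\dots,y_n$ be independent standard Gaussian vectors, with $n>d$. Let $1\le s\le d$ and $j=d-s$. The probability that they are separable, with $\delta\in dt$ and an optimal dual vector of support size $s$, is $p_n(j,t)\,dt$, where*
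$$p_n(j,t)=2^{1-n}\binom ns\,E[T_s^{j+1}]\,\frac{t^j}{j!}\,e^{-st^2/2}\,(2Q(t))^{n-s}.\tag{3}$$
*Given its support, the optimal dual vector is distributed as $v/\sum_iv_i$, where $v$ has density proportional to $\varphi_s(v)(\sum_iv_i)^{j+1}$ on $(0,\infty)^s$.*

*Proof.* Fix a set $S$ of $s$ indices. Let $q=\sum_{i\in S}\lambda_iy_i$, with $\sum\lambda_i=1$, be the point of their affine hull nearest to the origin. Up to null events, $S$ is the optimal support of a separable instance exactly when $\lambda>0$ and $y_i\cdot q>\|q\|^2$ for all $i\notin S$. In that case $\delta=\|q\|$. Given the patterns in $S$, the second condition has probability $Q(\|q\|)^{n-s}$.

Rotate $\mathbb R^s$ so that $\mathbf 1/\sqrt s$ is the first basis vector. The patterns in $S$ become a Gaussian vector $z$ and an independent $(s-1)\times d$ Gaussian matrix $Z$. Let $\theta\in\mathbf 1^\perp\cong\mathbb R^{s-1}$ be the vector of least squares coefficients of $z$ on the rows of $Z$. Then
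$$\sqrt s\,q=z-Z^{\mathrm T}\theta,\qquad\sqrt s\,\lambda=\mathbf 1/\sqrt s-\theta.$$
The length of the residual has the $\chi_{j+1}$ law and is independent of $\theta$. So $\|q\|$ is independent of $\lambda$, with density
$$s^{(j+1)/2}\,t^je^{-st^2/2}\big/\big(\sqrt{2\pi}\,M_j\big).$$

Given $Z$, the vector $\theta$ is centered normal with covariance $(ZZ^{\mathrm T})^{-1}$. Integrating against the Wishart density shows that its density is proportional to $(1+\|\theta\|^2)^{-(d+1)/2}$. The same law arises if $v$ has density proportional to $\varphi_s(v)(\sum v_i)_+^{j+1}$ on $\mathbb R^s$ and we write $v=r(\mathbf 1/\sqrt s-\theta)$. Indeed, the density of $\theta$ is then proportional to $\int_0^\infty r^de^{-r^2(1+\|\theta\|^2)/2}\,dr$.

Thus $\lambda$ is distributed as $v/\sum v_i$. This proves the last assertion, and gives
$$\Pr\{\lambda>0\}=2^{-s}E[T_s^{j+1}]\big/\big(s^{(j+1)/2}M_{j+1}\big).$$
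The recursion $M_{j+2}=(j+1)M_j$ yields $M_jM_{j+1}=j!/(2\sqrt{2\pi})$. Multiplying the three factors and summing over $S$ gives (3). ∎

**LEMMA 4.** *A typical separable instance satisfies $E\min(\delta,1)\le Cu/d$, and $\Pr\{\delta\le\theta u/d\}\le C\theta$ for $0<\theta\le c$.*

*Proof.* Write $D_\pm=\max(\pm D,0)$. From the definition of $u$,
$$c\le u\le2D_++\sqrt d,\qquad uD_-\le d,\qquad2u-D\ge d/(2u).$$
Let $U$ take the values $k=0,\dots,d-1$ with probabilities proportional to $\binom{n-1}{d-1-k}$. We first show that
$$EU\le Cu,\qquad\Pr\{U=0\}\le(C/u)\,e^{-cD_+^2/d}.\tag{4}$$
The ratio of consecutive probabilities is
$$r_k=\frac{d-1-k}{n+1-d+k}=1+\frac{D-2-2k}{n+1-d+k},$$
and the denominator lies between $d/2$ and $\alpha d$. For $k\ge u$ we have $r_k\le1-1/(2\alpha u)$, which gives the first bound.

If $D\le4\sqrt d$, then $r_k\ge\max(1/2\alpha,\,1-C/u)$ for $k\le u$. Each integer $k\le u$ therefore has probability at least $c\Pr\{U=0\}$. If $D>4\sqrt d$, then $r_k\ge1+D/(2n)$ for $k\le D/4-1$. Each integer in $[D/8,D/4]$ then has probability at least $e^{cD^2/d}\Pr\{U=0\}$. The second bound follows in both cases.

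For the upper bound on $\delta$, observe from (3) that
$$p_{n+1}(j,t)\le\frac{n+1}{n+1-d}\,Q(t)\,p_n(j,t).$$
Cover's formula gives $2P_{n+1}/P_n=E[n/(n+1-d+U)]$. Summing over $j$ and integrating over $t$, we obtain
$$E[2Q(\delta)]\ge\frac n{n+1}\,E\,\frac{n+1-d}{n+1-d+U}\ge1-\frac{Cu}d.$$
Since $1-2Q(t)\ge\frac12\min(t,1)$, the first assertion follows.

For the lower bound, put $\mu=E|g|$. Log-concavity of $Q$ gives $2Q(t)\le e^{-\mu t}$. Also $T_s\le T_d$ and $\binom n{d-j}\le\binom nd(d/(n-d))^j$. With $z=td/(n-d)\le2t$, these give
$$\sum_jp_n(j,t)\le2^{1-n}\binom nd\,E[T_de^{zT_d}]\,e^{-\mu t(n-d)}.$$
Gaussian concentration gives $Ee^{z|g|}\le e^{\mu z+z^2/2}$. Hence $E[T_de^{zT_d}]\le Cd\,e^{d(\mu z+z^2/2)}$ for $t\le1$. Moreover,
$$dz-t(n-d)=\frac{tnD}{n-d}\le3tD_+,\qquad\frac{2^{1-n}\binom nd}{P_n}=\frac nd\Pr\{U=0\}.$$
By (4), the conditional density of $\delta$ at $t\le1$ is at most
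$$\frac{Cd}u\exp\left(3tD_++2dt^2-cD_+^2/d\right).$$
Since $u\le2D_++\sqrt d$, this is at most $C'd/u$ whenever $t\le c'u/d$. ∎

*Proof of Theorem 3.* The upper bound follows from Theorem 1 and Lemmas 1 and 4. For the lower bound, Lemma 4 reduces the task to proving $K\ge c\min(n/\delta^2,e^{cn})$ with probability close to 1.

We first dispose of large margins. For each fixed $c_1>0$,
$$\Pr\{\delta>c_1\text{ and some terminating run has }K<cn\}\to0.\tag{5}$$
If $D<0$, this holds because $u/d\le d^{-1/2}$ in Lemma 4. If $D\ge0$, then $P_n\ge1/2$, so we may drop the conditioning. Fix $l=\lfloor cn\rfloor$ patterns. By Cover's formula in their span, some vector of that span separates the other patterns with probability at most $2^{1-n+l}(e/c)^{cn}$. There are at most $(e/c)^{cn}$ choices of the $l$ patterns, and (5) follows for small $c$.

It remains to treat $\delta\le c_1$, with $c_1$ as small as we wish. Under (I), Theorem 2(a) applies directly.

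Under (S), we check the hypothesis of Theorem 2(b) for the optimal dual vector $\lambda$. If $\delta<b$, then (1) and $\|\lambda\|\ge n^{-1/2}$ force its support size to satisfy $s>\tau_0n$. Condition on any support of such a size, and let $v$ be as in Lemma 3.

The density of $v$ is exchangeable and log-concave. Polar coordinates give $E\|v\|^2=d+1$, so $Ev_i^2\le C$. Each $v_i$ has a log-concave density, and therefore $Ev_i^4\le C(Ev_i^2)^2\le C$. The sum $\sum v_i$ stochastically dominates $T_s$, so it exceeds $s/2$ with high probability. By Markov's inequality, $\|\lambda\|_4\le Ln^{-3/4}$ except with probability $\eta/4$, for a suitable $L=L(\eta)$. Theorem 2(b), with $\varepsilon=\delta$, completes the proof. ∎

*Remark 2.* Interior-point methods find a separating vector in $O(n^{3.5}\log(nR/\delta))$ arithmetic operations [4]. On a typical separable instance this is $O(d^{3.5}\log d)$, by Lemma 4. Each perceptron correction costs at least $d$ operations. Under (S) or (I), linear programming is therefore faster once $n-2d\gg d^{3/4}\sqrt{\log d}$.

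Below capacity, the Gaussian assumption can be removed. We use the following result from the theory of random matrices.

**PROPOSITION 1** (Oymak and Tropp [13, Theorem II]). *Let $Y$ have i.i.d. entries from a fixed symmetric law with variance one and a finite moment of some order greater than 4. Let $n/d$ stay bounded away from $0$ and $\infty$. For a nonempty closed subset $T$ of the unit ball of $\mathbb R^n$, put*
$$\mathcal E(T)=E\min_{t\in T}\big(\sqrt d\,\|t\|+\mathbf g\cdot t\big),$$
*where $\mathbf g$ is a standard Gaussian vector. If $\mathcal E(T)/\sqrt d$ is bounded below by a positive constant, then with high probability $\min_{t\in T}\|Y^{\mathrm T}t\|\ge(1-o(1))\mathcal E(T)$. If $T$ is also convex, the minimum is at most $(1+o(1))\mathcal E(T)$ with high probability.*

**THEOREM 4.** *Let the entries of the patterns be as in Proposition 1, for example uniform on $\{\pm1\}$, and let the labels be independent of the patterns. There are $r_0<2$ and $C$ with the following property. If $n/d\to r\in[r_0,2)$, then with high probability the dichotomy is separable and, under* (S) *or* (I),
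$$\frac d{C(2-r)^2}\le K\le\frac{Cd}{(2-r)^2}.$$

*Proof.* By symmetry, $Y$ has the same law as $X$. Put $\kappa=1-\sqrt{r/2}$, which is of order $2-r$. Let $\mathbf g_-$ be the negative part of $\mathbf g$. With high probability, $\sqrt d-\|\mathbf g_-\|=(\kappa+o(1))\sqrt d$.

The set $\{t\ge0:\|t\|=1\}$ thus has $\mathcal E=(\kappa+o(1))\sqrt d$. Every probability vector has norm at least $n^{-1/2}$, so Proposition 1 gives separability with $\delta\ge c\kappa$. Theorem 1 gives the upper bound.

Next consider the convex set
$$T=\Big\{t\ge0:\ \sum t_i=\sqrt n/4,\ \sum t_i^4\le1/n\Big\}.$$
On this set $1/4\le\|t\|\le1$. By the law of large numbers, $T$ contains a multiple of $\mathbf g_-$ with high probability. For $t\ge0$,
$$\sqrt d\,\|t\|+\mathbf g\cdot t\ge\|t\|(\sqrt d-\|\mathbf g_-\|),$$
with equality for that multiple. Hence $\kappa/4-o(1)\le\mathcal E(T)/\sqrt d\le\kappa+o(1)$.

Proposition 1 supplies $t\in T$ with $\|Y^{\mathrm T}t\|\le2\kappa\sqrt d$. The probability vector $\lambda=4t/\sqrt n$ satisfies $\|\lambda\|_4\le4n^{-3/4}$ and $\delta\le\|Y^{\mathrm T}\lambda\|\le8\kappa$. For $r$ near 2, Theorem 2 applies with $\alpha=2$ and $L=4$, and its constants do not depend on $r$. ∎

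Finally, we remove all randomness from the algorithm. The next theorem covers cyclic presentation, and even an order chosen with full knowledge of the data.

**THEOREM 5.** *Fix $\eta\in(0,1)$. With high probability over a typical separable instance with $3d/2\le n\le\alpha d$, every terminating run with unit increments satisfies*
$$K\ge c\,n\,\delta^{-2(1-\eta)d/n}.$$

*Proof.* By (5) and Lemma 4, we may assume $2^{-n}\le\delta\le c_1$ for a small constant $c_1$. We show that the final hyperplane passes close to nearly $d$ patterns, and then count the integer combinations that can do so.

Let $s_0=\lfloor(1-\eta/2)d\rfloor$. With high probability, $\|X\|\le B\sqrt n$ and $\|X^{\mathrm T}a\|\ge b_1\sqrt n\|a\|$ for all $s_0$-sparse $a$, where $b_1>0$ is a small constant. Indeed, a $(b_1/B)$-net of the $s_0$-sparse unit vectors has at most $2^n(3B/b_1)^{s_0}$ points. Each point has $\|X^{\mathrm T}a\|\le2b_1\sqrt n$ with probability at most $(Cb_1)^d$.

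Consequently, more than $s_0$ entries of the optimal dual vector $\lambda$ are at least $b_1/(4Bn)$. Otherwise, splitting $\lambda$ at that level would give $\delta\ge3b_1/4-b_1/4>c_1$.

Let $f=Yw_K/\|w_K\|$. Then $f>0$ and $\lambda\cdot f\le\delta$. By Markov's inequality, at least $s=\lceil(1-\eta)d\rceil$ entries of $f$ are at most $C_1\delta$. If the integer vector $k$ counts the corrections, then $k\cdot f=\|w_K\|\le B\sqrt{nK}$.

For $t>0$ and $H\ge1$, let $N(t,H)$ be the number of nonzero $k\in\mathbb Z_{\ge0}^n$ for which $f=YY^{\mathrm T}k/\|Y^{\mathrm T}k\|$ satisfies
$$f>0,\qquad\|f\|\le B\sqrt n,\qquad k\cdot f\le Hn,\qquad f_i\le t\text{ on some set $S$ of size $s$}.$$
We bound $EN(t,H)$ for an unconditioned Gaussian matrix $Y$.

For fixed $k$, the component of $f$ along $k$ has the $\chi_d$ law, and its orthogonal component is an independent standard Gaussian vector. So $f$ has density $\varphi_n(f)(k\cdot f/\|k\|)_+^{d-1}/M_{d-1}$. Since $M_{d-1}\ge(c\sqrt n)^{d-1}$, on the region above this density is at most
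$$C^n\varphi_n(f)\,\psi^{-(d-1)},\qquad\psi=\max\big(1,\|k\|/(H\sqrt n)\big).$$

Fix $S$ and let $\eta'=\eta d/(2n)$. Put $e_i=1+\eta'$ on $S$ and $e_i=\eta'$ elsewhere. Then $e_i\le2$, and $\sum e_i\le d-1$ for large $d$. We have $\max(1,k_i/H)\le\psi\max(1,k_i\sqrt n/\|k\|)$. Using $\max(1,x)^2\le e^{x^2}$, we obtain
$$\psi^{-(d-1)}\le e^n\prod_i\max(1,k_i/H)^{-e_i}.$$
The indicator of $k\cdot f\le Hn$ is at most $e^n\prod_ie^{-k_if_i/H}$.

The resulting bound factors over coordinates. The integral in $f_i$ is at most $t$ for $i\in S$, and at most $1/\max(1,k_i/H)$ otherwise. In both cases the remaining sum is
$$\sum_{k_i\ge0}\max(1,k_i/H)^{-1-\eta'}\le CH.$$
Summing over $S$ gives $EN(t,H)\le(C_2H)^nt^s$.

Put $H(t)=t^{-s/n}/(8C_2)$. Conditioning on separability multiplies probabilities by at most $1/P_n\le2^n$. So, with high probability, $N(t,H(t))=0$ for all $t\in\{1,1/2,\dots,2^{-n}\}$ with $H(t)\ge1$. If $c_1$ is small enough, one such $t$ lies in $[C_1\delta,2C_1\delta]$. It follows that $B\sqrt{nK}>H(t)n$, which proves the theorem. ∎

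## 5. CONCLUSION

When the number of random patterns is proportional to the dimension, a little randomness in the run makes the convergence bound the true order of the learning time. With random increments this holds for every separable dichotomy whose margin is small but not exponentially small. With Rosenblatt's unit increments and random sampling, it holds for typical separable dichotomies of Gaussian patterns. The linear bound of [18] then gives way to quadratic growth at Cover's capacity and cubic growth at every fixed ratio above it.

For unit increments in a fixed cyclic order we have not matched the upper bound. At $n=2d$, Theorem 5 and Lemma 4 give $d^{3/2-o(1)}$ corrections, against an upper bound of order $d^2$. We conjecture that Theorem 3 holds for that order as well.

## REFERENCES

1. E. B. BAUM, The perceptron algorithm is fast for nonmalicious distributions, *Neural Comput.* **2** (1990), 248–260.
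2. M. BLANCHARD, Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems, arXiv:2404.06720, 2024.
3. A. BLUM AND J. DUNAGAN, Smoothed analysis of the perceptron algorithm for linear programming, *in* "Proc. 13th ACM–SIAM Symposium on Discrete Algorithms," pp. 905–914, 2002.
4. P. BÜRGISSER AND F. CUCKER, "Condition: The Geometry of Numerical Algorithms," Springer, Berlin, 2013.
5. P. BÜRGISSER, F. CUCKER, AND M. LOTZ, Coverage processes on spheres and condition numbers for linear programming, *Ann. Probab.* **38** (2010), 570–604.
6. T. M. COVER, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* **EC-14** (1965), 326–334.
7. E. GARDNER, The space of interactions in neural network models, *J. Phys. A* **21** (1988), 257–270.
8. W. KRAUTH AND M. MÉZARD, Learning algorithms with optimal stability in neural networks, *J. Phys. A* **20** (1987), L745–L752.
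9. H. L. LI AND M. C. W. VAN ROSSUM, Energy efficient synaptic plasticity, *eLife* **9** (2020), e50804.
10. M. MINSKY AND S. PAPERT, "Perceptrons," expanded edition, MIT Press, Cambridge, MA, 1988.
11. A. B. J. NOVIKOFF, On convergence proofs on perceptrons, *in* "Proc. Symposium on the Mathematical Theory of Automata," Vol. 12, pp. 615–622, 1962.
12. M. OPPER, Learning times of neural networks: Exact solution for a perceptron algorithm, *Phys. Rev. A* **38** (1988), 3824–3826.
13. S. OYMAK AND J. A. TROPP, Universality laws for randomized dimension reduction, with applications, *Inform. Inference* **7** (2018), 337–446.
14. F. ROSENBLATT, "Principles of Neurodynamics," Spartan Books, New York, 1962.
15. M. RUDELSON AND R. VERSHYNIN, The Littlewood–Offord problem and invertibility of random matrices, *Adv. Math.* **218** (2008), 600–633.
16. M. SCHRÖDER, W. KINZEL, AND I. KANTER, Training a perceptron by a bit sequence: Storage capacity, arXiv:cond-mat/9607040, 1996.
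17. M. SHCHERBINA AND B. TIROZZI, Rigorous solution of the Gardner problem, *Comm. Math. Phys.* **234** (2003), 383–422.
18. K.-Y. SIU, A. DEMBO, AND T. KAILATH, On the perceptron learning algorithm on data with high precision, *J. Comput. System Sci.* **48** (1994), 347–356.
19. Y. Q. YIN, Z. D. BAI, AND P. R. KRISHNAIAH, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, *Probab. Theory Related Fields* **78** (1988), 509–521.
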